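# OGPG: An Optimal Generalized Policy Gradient Theorem for Transformer-based Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

The Generalized Policy Gradient (GPG) Theorem of Mao, Dong and Dou writes a policy gradient as a sum over $K$ macro-actions, each weighted by one scalar credit. We prove an **Optimal GPG (OGPG) Theorem**, which determines the best segmentation and the best credits. For responses of $H$ tokens and $K\ge3$, the normalized minimax variance is
$$(1+o(1))\,\frac{H}{2(K-2)\ln\ln(H/K)}\qquad\text{as }H/K\to\infty .$$
With causal cuts, the usual credits (return, $Q$-value, advantage and GAE) cannot improve on order $H/K$, so they are suboptimal by an unbounded factor. We also determine exactly when advantage credit is unbiased, and give an explicit segmentation rule whose error bound does not involve the horizon.

## 1 Introduction

Token-level policy gradients [1] give every token of a response its own credit, while GRPO [2] gives the whole response a single one. Mao, Dong and Dou [3] joined these extremes in the GPG Theorem, which allows one credit for each of $K$ consecutive macro-actions. Their theorem is an identity between expectations. It does not say where to cut, which credit to use, or how noisy the resulting estimator is.

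Other work proposes particular segmentations [4–6], optimizes baselines [7–9], or allocates branching rollouts [10]. This leaves a basic question: **How small can the variance of a policy gradient with $K$ macro-actions be, and which cuts and credits attain it?**

We answer it with an exact formula for each instance and a minimax law with a sharp constant. The optimal cuts are the change points of a least-squares fit to the token advantages of a surrogate reward. The main tool is an iterated-logarithm inequality for martingales that needs no assumption on the size of their increments.

## 2 Preliminary

Fix a prompt. A trajectory is $\tau=(a_1,\dots,a_H)$, and the state $s_t$ is the prefix before $a_t$. Each state has a finite set of possible tokens, to which $\pi_\theta$ assigns positive probabilities that are differentiable in $\theta$. Short responses are padded, and tool outputs count as tokens whose law does not depend on $\theta$. As in [3], only the autoregressive structure of a Transformer is used.

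The reward $R(\tau)$ is any real function. We write $J(\theta)=\mathbb E R$ and $\sigma^2=\operatorname{Var}R$.

### 2.1 Policy Gradient Theorem

Let $\mathcal F_t$ be generated by $a_1,\dots,a_t$, and put
$$g_t=\nabla_\theta\log\pi_\theta(a_t|s_t),\qquad V_t=\mathbb E[R\mid\mathcal F_t],\qquad A_t=V_t-V_{t-1}.$$
Let $\mathcal Y$ be the finite-dimensional space of real martingale difference sequences $y=(y_1,\dots,y_H)$ for this filtration. It contains $A$ and every coordinate of $g$. Orthogonality of martingale differences gives $\mathbb E\|A\|^2=\sigma^2$ and
$$\nabla_\theta J=\mathbb E\Big[R\sum_t g_t\Big]=\mathbb E\,\hat g_{\rm tok},\qquad \hat g_{\rm tok}=\sum_t A_tg_t .$$

Let $\Gamma(\tau)=(\langle g_s,g_t\rangle)_{s,t}$ be the Gram matrix of the token scores, and let $\Lambda=\max_\tau\|\Gamma(\tau)\|_{\rm op}$. Then
$$\|\nabla_\theta J\|^2\le\mathbb E\|\hat g_{\rm tok}\|^2\le\Lambda\sigma^2. \tag{1}$$
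The second inequality is an equality for orthonormal scores. We therefore measure noise in units of $\Lambda\sigma^2$, which we assume is positive.

### 2.2 GPG Theorem

Cuts $0=t_0<t_1<\dots<t_k=H$ define macro-actions $MA_T=(a_{t_{T-1}+1},\dots,a_{t_T})$ and macro-states $MS_T=s_{t_{T-1}+1}$. The identity of [3] is
$$\nabla_\theta J=\mathbb E\,\hat g,\qquad \hat g=\sum_{T=1}^k\nabla_\theta\log\pi_\theta(MA_T|MS_T)\,\Phi_T . \tag{2}$$
There $\Phi_T$ is a return with or without a baseline, a $Q$-value, an advantage, a temporal-difference residual, or GAE [11].

### 2.3 Martingale Tools

We use optional stopping, Doob's $L^2$ inequality, and two further classical facts.

- **Maximal Azuma–Hoeffding inequality.** If a martingale $M$ has increments bounded by $1$, then $\mathbb P(\max_{0\le j\le r}|M_j-M_0|>\sqrt{rx})\le2e^{-x/2}$ for $r,x>0$.
- **Skorokhod embedding** [12, Appendix I]. Let $M_0=0,M_1,\dots,M_H$ be a square-integrable martingale. On some filtered space there are a Brownian motion $B$ and stopping times $0=\rho_0\le\dots\le\rho_H$ such that $(B_{\rho_t})_t$ has the law of $(M_t)_t$ and $\mathbb E\rho_H=\mathbb EM_H^2$.

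## 3 Optimal Generalized Policy Gradient Theorem

### 3.1 Macro-action Schemes

A **$K$-scheme** looks at $\tau$ and returns a partition $P$ of $\{1,\dots,H\}$ into at most $K$ intervals, together with square-integrable credits $\Phi_T$. It may be randomized, and it may depend on the policy and the reward function. Let $\varphi_t$ be the credit of the interval containing $t$. Then
$$\hat g=\sum_t\varphi_tg_t,\qquad \|\hat g\|^2=\varphi^\top\Gamma\varphi .$$

The scheme is **unbiased** if (2) holds. It is **valid** if
$$\mathbb E\langle\varphi,y\rangle=\mathbb E\langle A,y\rangle\qquad\text{for all }y\in\mathcal Y. \tag{3}$$
Every $y\in\mathcal Y$ is the score at $\eta=0$ of the policy family $\pi(a_t|s_t)(1+\eta y_t)$. Hence validity means that (2) holds under every parametrization of the sampling policy.

Cuts are **causal** if they are stopping times, after conditioning on an independent random seed. We pad the list of cuts by repeating $H$. A scheme is **standard** if its cuts are causal and, given the seed,
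$$\mathbb E[\Phi_T\mid\mathcal F_{t_T}]=V_{t_T}-b_T\quad\text{for some }\mathcal F_{t_{T-1}}\text{-measurable }b_T .$$
With causal cuts, exact value functions and no discounting, every credit in Section 2.2 is standard, whatever its baseline.

The derivation in [3] passes from $\Phi_T=R$ to the other credits without a condition on the cuts. Section 5 shows that a condition is needed. The next result supplies it.

**Proposition 1.**

(a) *Every standard scheme is valid.*

(b) *Suppose every state has at least two possible tokens. Fix a segmentation rule that does not depend on the reward function, and write $s\sim t$ if positions $s,t$ share a macro-action. The advantage credit $\Phi_T=V_{t_T}-V_{t_{T-1}}$ is valid for every reward if and only if*
$$\mathbb P(s\sim t\mid\mathcal F_t)=\mathbb P(s\sim t\mid\mathcal F_{t-1})\qquad\text{for all }s<t. \tag{4}$$

*Proof.* (a) Condition on the seed. The event $\{t_{T-1}<t\le t_T\}$ lies in $\mathcal F_{t-1}$. On it, optional stopping gives $\mathbb E[\Phi_T\mid\mathcal F_t]=V_t-b_T$. Thus $\mathbb E[\varphi_t\mid\mathcal F_t]-A_t$ is $\mathcal F_{t-1}$-measurable, which implies (3).

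(b) Here $\varphi_s=\sum_t\mathbf 1_{s\sim t}A_t$, so
$$\mathbb E\langle\varphi-A,y\rangle=\sum_{s<t}\mathbb E\big[\mathbb P(s\sim t\mid\mathcal F_t)\,(y_sA_t+A_sy_t)\big].$$
Under (4) every term vanishes. Conversely, fix $s<t$ and let $\Delta$ be the left side of (4) minus the right side. Choose $y\in\mathcal Y$ supported at position $s$ with $y_s$ nowhere zero, for example a centered token indicator. For the reward $R=y_s\Delta$, the sequence $A$ is supported at position $t$ and $A_t=y_s\Delta$. The display then equals $\mathbb E[y_s^2\Delta^2]$, so validity forces $\Delta=0$. ∎

### 3.2 Derivation of the OGPG Theorem

Let $W(\tau)$ be a positive definite $H\times H$ matrix for each $\tau$. For a partition $P$, let $U_P$ be the matrix whose columns are the indicators of its intervals. Define
$$\Phi_P(y)=(U_P^\top WU_P)^{-1}U_P^\top y,\qquad \psi_P(y)=\langle y,U_P\Phi_P(y)\rangle,$$
$$\Psi(y)=\mathbb E\max_{|P|\le K}\psi_P(y),\qquad D(y)=2\,\mathbb E\langle A,y\rangle-\Psi(y).$$
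Write $y(I)=\sum_{t\in I}y_t$. When $W=\mathrm{Id}$, the entries of $\Phi_P(y)$ are the averages $y(I)/|I|$, and
$$\psi_P(y)=\sum_{I\in P}\frac{y(I)^2}{|I|}.$$
In that case, maximizing over $P$ is the same as fitting a $K$-piece step function to $y$ by least squares.

The minimax noise of $K$ macro-actions is
$$C(H,K)=\sup_{\pi_\theta,\,R}\ \inf_{\text{unbiased }K\text{-schemes}}\frac{\mathbb E\|\hat g\|^2}{\Lambda\sigma^2}.$$

Our lower bounds use the **coin instance**. Its tokens are $\pm1$, its policy is $\pi_\theta(a|s)\propto e^{a\theta_s}$ with one parameter per state, evaluated at $\theta=0$, and its reward is $R=\sum_ta_t$. Here $g_t=a_te_{s_t}$, where $e_s$ is the basis vector of state $s$. Thus $\Gamma=\mathrm{Id}$, $\Lambda=1$, $A_t=a_t$ and $\sigma^2=H$. The coordinates of $g$ span $\mathcal Y$, so every unbiased scheme for this policy is valid.

**Theorem 1 (OGPG Theorem).**

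(a) **Each instance.** *The minimum of $\mathbb E[\varphi^\top W\varphi]$ over valid $K$-schemes equals $\max_{y\in\mathcal Y}D(y)$. For any maximizer $y^*$, the minimum is attained by choosing $P$ to maximize $\psi_P(y^*)$, with suitable random tie-breaking, and using the credits $\Phi_P(y^*)$.*

(b) **Minimax law.** *As $H/K\to\infty$, uniformly over $K\ge3$,*
$$C(H,K)=(1+o(1))\,\frac{H}{2(K-2)\ln\ln(H/K)}. \tag{5}$$
*The valid scheme in (a) with $W=\mathrm{Id}$ meets the upper bound on every instance. The lower bound holds on the coin instance.*

(c) **Standard schemes.** *On the coin instance, every standard $K$-scheme satisfies*
$$\frac{\mathbb E\|\hat g\|^2}{\Lambda\sigma^2}\ge\frac H{2K}.$$

*For the same number of macro-actions, the optimal scheme thus improves the worst case of all standard schemes by a factor of order $\ln\ln(H/K)$, and no unbiased scheme gains more.*

By (1), replacing the second moment with the variance changes $C(H,K)$ by at most $1$. So (5) is also the minimax variance. If the token scores along each trajectory are linearly independent, part (a) with $W=\Gamma$ gives the valid scheme of exactly minimum variance.

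The upper bound follows from the chain below, in which $W=\mathrm{Id}$:
$$\inf_{\rm valid}\mathbb E\|\hat g\|^2\ \le\ \Lambda\min_{\rm valid}\mathbb E\|\varphi\|^2\ =\ \Lambda\max_{y\in\mathcal Y}D(y)\ \le\ \frac{\Lambda\sigma^2}{\kappa}. \tag{6}$$
By Cauchy–Schwarz, the last inequality holds for any $\kappa>0$ such that $\Psi(y)\ge\kappa\,\mathbb E\|y\|^2$ on $\mathcal Y$. Step 1 proves the equality, Steps 2 and 3 find $\kappa$, and Steps 4 and 5 prove the lower bounds.

#### Step 1. Duality: proof of (a)

Completing the square gives
$$\psi_P(y)=\max_{\varphi\in\operatorname{range}U_P}\big(2\langle\varphi,y\rangle-\varphi^\top W\varphi\big).$$
The maximizer is $\varphi=U_P\Phi_P(y)$, and it satisfies
$$\varphi^\top W\varphi=\langle\varphi,y\rangle=\psi_P(y),\qquad\nabla\psi_P(y)=2\varphi .$$
For any valid scheme and any $y\in\mathcal Y$, it follows that
$$\mathbb E[\varphi^\top W\varphi]\ge2\,\mathbb E\langle\varphi,y\rangle-\Psi(y)=D(y).$$

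The one-piece partition gives $\Psi(y)\ge c\,\mathbb E(\sum_ty_t)^2=c\,\mathbb E\|y\|^2$ for some $c>0$. So the continuous concave function $D$ has a maximizer $y^*$.

The function $\Psi$ is a positively weighted finite sum of finite maxima of differentiable convex functions. The subdifferential of each maximum is the convex hull of its active gradients. Optimality of $y^*$ therefore gives probabilities $p(P|\tau)$, supported on the maximizing partitions, such that
$$\mathbb E\sum_Pp(P|\tau)\,\langle U_P\Phi_P(y^*),y\rangle=\mathbb E\langle A,y\rangle\qquad\text{for all }y\in\mathcal Y.$$
Hence the scheme that draws $P$ from $p(\cdot|\tau)$ and uses the credits $\Phi_P(y^*)$ is valid. Its cost is $\Psi(y^*)$. Taking $y=y^*$ shows that $\Psi(y^*)=\mathbb E\langle A,y^*\rangle$, so the cost equals $D(y^*)$. ∎

From now on $W=\mathrm{Id}$.

#### Step 2. An iterated-logarithm inequality for every martingale

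**Lemma 1.** *Fix $m\ge1$. Let $M_0=0,M_1,\dots,M_H$ be a real martingale on a finite probability space, and let*
$$X=\max_{1\le k\le m}\ \max_{0\le t_0<\dots<t_k\le H}\ \sum_{j=1}^k\frac{(M_{t_j}-M_{t_{j-1}})^2}{t_j-t_{j-1}} .$$
*Then, as $H\to\infty$ and uniformly over such martingales,*
$$\mathbb EX\ge(2m-o(1))\,\frac{\ln\ln H}{H}\,\mathbb EM_H^2 .$$

*Proof.* The claim depends only on the law of $M$, so we may take $M_t=B_{\rho_t}$ as in Section 2.3. Fix $\varepsilon\in(0,1/10)$ and put $z=\sqrt{2(1-\varepsilon)\ln\ln H}$, with $H$ large enough that $z>4$. We look for a starting time after which $B$ makes $m$ unusually large moves while few tokens are spent.

**(i) Rounding to token times.** Put
$$\omega_t=\sup_{\rho_{t-1}\le u\le\rho_t}|B_u-M_{t-1}|,\qquad\omega=\max_t\omega_t,\qquad d_t=\max_{1\le s\le t}|M_s-M_{s-1}|,$$
with $d_0=0$. Between $\rho_{t-1}$ and $\rho_t$, the process $(|B_u-M_{t-1}|-d_{t-1})_+$ is a nonnegative submartingale bounded in $L^2$. Its final value is $d_t-d_{t-1}$. Doob's inequality gives
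$$\mathbb E(\omega_t-d_{t-1})_+^2\le4\,\mathbb E(d_t-d_{t-1})^2\le4\,\mathbb E(d_t^2-d_{t-1}^2).$$
Since $\omega^2\le2d_H^2+2\sum_t(\omega_t-d_{t-1})_+^2$ and $d_H^2\le X$, we obtain
$$\mathbb E\omega^2\le10\,\mathbb EX. \tag{7}$$

**(ii) Most starting times are good.** Fix $q>0$. Let $x_i=qH^{-1/2}(\ln H)^i$, and let $N$ be the largest index with $x_N\le\varepsilon q$. Then $N\sim\ln H/(2\ln\ln H)$. Call $u\ge0$ *good* if both of the following hold:

- $|B_{u+x_i}-B_{u+x_{i-1}}|\ge z\sqrt{x_i}$ for at least $m$ indices $i\in\{1,\dots,N\}$;
- $|B_{u+x_i}-B_u|\le\sqrt{x_{i+1}}$ for all $i\in\{0,\dots,N\}$.

The $N$ events in the first condition are independent. By the Gaussian tail estimate, their common probability is $(\ln H)^{-1+\varepsilon+o(1)}$, so the expected number that occur tends to infinity. The second condition fails with probability at most $2(N+1)H^{-1/2}$. Hence $\zeta_H=\mathbb P(u\text{ is not good})\to0$. By stationarity of increments and scaling, $\zeta_H$ does not depend on $u$ or $q$.

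For a good $u$, let $r_1<\dots<r_m$ be values $x_i$ that satisfy the first condition, and let $r_0=0$. The triangle inequality and the second condition give, for $1\le j\le m$,
$$qH^{-1/2}\le r_j\le\varepsilon q,\qquad|B_{u+r_j}-B_{u+r_{j-1}}|\ge(z-2)\sqrt{r_j}. \tag{8}$$

Let $E_q$ be the event that the points of $[\varepsilon q,(1-\varepsilon)q]$ that are not good have Lebesgue measure greater than $\varepsilon q$. Fubini's theorem and Markov's inequality give $\mathbb P(E_q)\le\zeta_H/\varepsilon$. This event depends only on increments of $B$ after time $\varepsilon q$, so it is independent of $\{\rho_H>\varepsilon q\}$. Therefore
$$\mathbb P(E_q,\ \rho_H>q)\le\frac{\zeta_H}\varepsilon\,\mathbb P(\rho_H>\varepsilon q). \tag{9}$$

**(iii) Some starting times spend few tokens.** This part is a form of Riesz's rising sun lemma. Put $h=(1-4\varepsilon)q/H$. Define $\beta_H=\rho_H$ and $\beta_t=\min(\rho_t,\beta_{t+1}-h)$ for $t=H-1,\dots,1$. The intervals $[\beta_t-h,\beta_t]$ have disjoint interiors, and their union $O$ has measure $(1-4\varepsilon)q$.

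If $u\notin O$, downward induction on $t$ shows that $\rho_t>u$ implies $\beta_t-h>u$. So each index $t$ with $\rho_t\in(u,u+r]$ has its own interval of length $h$ inside $(u,u+r]$. Consequently
$$\#\{t:\rho_t\in(u,u+r]\}\le r/h\qquad\text{for all }u\ge0\text{ outside }O\text{ and all }r>0. \tag{10}$$

**(iv) Combining the estimates.** Suppose that $\rho_H>q$, that $\omega^2\le qH^{-1/2}$, and that $E_q$ fails. The good points of $[\varepsilon q,(1-\varepsilon)q]$ have measure at least $(1-3\varepsilon)q$, so one of them, $u$, lies outside $O$.

Set $t_j=\max\{t:\rho_t\le u+r_j\}$ for $0\le j\le m$. Since $u+r_j\le q<\rho_H$, we have $|M_{t_j}-B_{u+r_j}|\le\omega$. By (8) and (10),
$$|M_{t_j}-M_{t_{j-1}}|\ge(z-4)\sqrt{r_j}>0,\qquad t_j-t_{j-1}\le r_j/h .$$
In particular the $t_j$ are strictly increasing, and
$$X\ge m(z-4)^2h=cq,\qquad\text{where }c=\frac{m(z-4)^2(1-4\varepsilon)}H .$$
Together with (9), this shows that for every $q>0$,
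$$\mathbb P(\rho_H>q)\le\mathbb P(X\ge cq)+\mathbb P(\sqrt H\,\omega^2>q)+\frac{\zeta_H}\varepsilon\,\mathbb P(\rho_H>\varepsilon q).$$
Integrating over $q$ and using (7) gives
$$(1-\zeta_H\varepsilon^{-2})\,\mathbb EM_H^2\le(c^{-1}+10\sqrt H)\,\mathbb EX .$$
Since $c\sqrt H\to0$, it follows that
$$\mathbb EX\ge\big(2m(1-\varepsilon)(1-4\varepsilon)-o(1)\big)\frac{\ln\ln H}H\,\mathbb EM_H^2 .$$
No error term depends on the martingale. Letting $\varepsilon\downarrow0$ proves the lemma. ∎

#### Step 3. The upper bound in (b)

Put $n=H/K$, fix an integer $m\ge1$, and let $y\in\mathcal Y$. A chain of adjacent intervals extends to a partition by adding at most two end pieces.

If $3\le K\le(m+2)^2$, apply Lemma 1 with $K-2$ in place of $m$ to the partial sums of $y$. Only finitely many values of $K$ occur, so uniformly in this range
$$\Psi(y)\ge(1-o(1))\,\frac{2(K-2)\ln\ln n}H\,\mathbb E\|y\|^2 .$$

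If $K>(m+2)^2$, split the positions into $\nu=\lfloor K/(m+2)\rfloor$ consecutive blocks whose lengths differ by at most one. Each length is at least $n$ and equals $(1+o(1))H/\nu$. Apply Lemma 1 in each block, using at most $m+2$ pieces there, and add the results:
$$\Psi(y)\ge(1-o(1))\,\frac{2m\nu\ln\ln n}H\,\mathbb E\|y\|^2,\qquad m\nu\ge\frac{m(m+1)}{(m+2)^2}\,K .$$

Since $m$ is arbitrary, we may take $\kappa=(1-o(1))\,2(K-2)\ln\ln n/H$, uniformly over $K\ge3$ and over instances. The upper bound now follows from (6). ∎

#### Step 4. The lower bound in (b)

Work on the coin instance. If $\varphi$ is constant on the intervals of $P$, then $|\langle\varphi,y\rangle|\le\|\varphi\|\sqrt{\psi_P(y)}$. By (3) and Cauchy–Schwarz, every unbiased $K$-scheme satisfies
$$\mathbb E\|\hat g\|^2=\mathbb E\|\varphi\|^2\ge\frac{(\mathbb E\langle A,y\rangle)^2}{\Psi(y)}\qquad\text{for all nonzero }y\in\mathcal Y. \tag{11}$$
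We choose a sequence $y$ that copies the tokens, but pauses whenever a recent sum is too large.

**Construction.** Fix $\delta\in(0,1/4)$, keep $n=H/K$, and put
$$\alpha=(1+\delta)^2(1+\sqrt\delta)^2,\qquad f(\ell)=\sqrt{2\alpha\,\ell\,\ln\ln(n+2\ell)} .$$
Set $M_t=0$ for $t\le0$. Recursively define $y_t=c_ta_t$ and $M_t=M_{t-1}+y_t$, where $c_t=1$ if
$$\delta H<t\le(1-\delta)H\quad\text{and}\quad|M_{t-1}-M_{t-1-\ell}|\le f(\ell)\ \text{ for all }\ell\ge1,$$
and $c_t=0$ otherwise. Each $c_t$ is $\mathcal F_{t-1}$-measurable, so $y\in\mathcal Y$. By considering the last position of an interval $I$ at which $c_t=1$, and using that $f$ is increasing, we get
$$|y(I)|\le f(|I|)+1\qquad\text{on every trajectory}. \tag{12}$$

**Pauses are rare.** Fix $s$. For $i\ge0$ let $\ell_i=\lfloor(1+\delta)^i\rfloor$ and $v_i=2(1+\delta)\ln\ln(n+\ell_i)$. By the maximal Azuma–Hoeffding inequality, the bounds
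$$|M_s-M_{s-\ell_i}|\le\sqrt{\ell_iv_i},\qquad\max_{0\le j\le\delta\ell_i}|M_{s-\ell_i+j}-M_{s-\ell_i}|\le\sqrt{\delta\ell_iv_i}$$
hold for all $i$, except with probability at most
$$4\sum_{i\ge0}\big(\ln(n+\ell_i)\big)^{-1-\delta}.$$
This sum tends to $0$ as $n\to\infty$, by dominated convergence.

Every integer $\ell\ge1$ has an index $i$ with $\ell\le\ell_i\le(1+\delta)\ell$. The two bounds then give $|M_s-M_{s-\ell}|\le(1+\sqrt\delta)\sqrt{\ell_iv_i}\le f(\ell)$. Taking $s=t-1$, we conclude that
$$\mathbb E\langle A,y\rangle=\sum_t\mathbb P(c_t=1)\ge(1-2\delta-o(1))H. \tag{13}$$

**Every partition fits $y$ poorly.** Let $M^*=\max_t|M_t|$, so that $\mathbb E(M^*)^2\le4H$. If the first or last piece $I$ of a partition has $y(I)\ne0$, then $|I|\ge\delta H$. These pieces therefore contribute at most $5(M^*)^2/(\delta H)$ to $\psi_P(y)$. This bound has expectation at most $20/\delta$.

There are at most $K-2$ other pieces. By (12), each contributes at most $(2\alpha+o(1))\ln\ln(n+2|I|)$. Pad their list of lengths with zeros until it has $K-2$ entries. The average entry is at most $H/(K-2)\le3n$, so concavity gives
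$$\Psi(y)\le(2\alpha+o(1))(K-2)\ln\ln(7n)+\frac{20}\delta=(2\alpha+o(1))(K-2)\ln\ln n. \tag{14}$$

Insert (13) and (14) into (11), divide by $\Lambda\sigma^2=H$, and let $\delta\downarrow0$. This proves the lower bound in (5). ∎

#### Step 5. Proof of (c)

Condition on the seed and put $L_T=t_T-t_{T-1}$. Since $L_T$ is $\mathcal F_{t_T}$-measurable, Jensen's inequality gives
$$\mathbb E\|\hat g\|^2=\sum_T\mathbb E[L_T\Phi_T^2]\ge\sum_T\mathbb E\big[L_T(V_{t_T}-b_T)^2\big].$$
Given $\mathcal F_{t_{T-1}}$, the process $Z_i=V_{t_{T-1}+i}-b_T$ is a simple random walk. The increment of $iZ_i^2-i(i+1)/2$ has conditional mean $Z_{i-1}^2\ge0$. Optional stopping at $L_T$ yields $\mathbb E[L_TZ_{L_T}^2]\ge\mathbb EL_T^2/2$. Finally, $\sum_TL_T^2\ge H^2/K$ and $\Lambda\sigma^2=H$. ∎

### 3.3 Relation with Existing Methods

The two special cases identified in [3] are the end points of the optimal family in Theorem 1(a), with $W=\mathrm{Id}$.

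(1) **Token-Level Policy Gradient.** For $K=H$ we have $\Psi(y)=\mathbb E\|y\|^2$. Hence $y^*=A$, and the optimal estimator is $\hat g_{\rm tok}$.

(2) **Sequence-Level Policy Gradient.** For $K=1$ we have $\Psi(y)=\mathbb E\|y\|^2/H$. Hence $y^*=HA$, and the credit is $R-J$. This is the GRPO credit with the exact mean and without division by the standard deviation.

(3) **Equal Segments.** Nearly equal segments with advantage credit give $C(H,K)\le\lceil H/K\rceil$. This is exact for $K\le2$. To see this, use the coin policy with $R=a_{\lceil H/2\rceil}$ and take $y=A$ in (11). The piece containing the middle token has length at least $\lceil H/K\rceil$, so $\Psi(A)\le1/\lceil H/K\rceil$. The iterated-logarithm gain therefore begins at three macro-actions.

(4) **Verifiable Rewards.** Restricting to binary rewards does not change the order in (5). Use the coin policy with $R=\mathbf 1\{\sum_ta_t>0\}$ and the sequence $y$ of Step 4. The correlation of $R$ with $\sum_ta_t$ tends to $\sqrt{2/\pi}$, and $\mathbb E(\sum_ta_t-M_H)^2\le(2\delta+o(1))H$. Thus
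$$\mathbb E\langle A,y\rangle=\operatorname{Cov}(R,M_H)\ge\big(\sqrt{2/\pi}-\sqrt{2\delta}-o(1)\big)\sigma\sqrt H .$$
By (11) and (14), the lower bound holds with an extra factor $2/\pi$.

## 4 Practical Implementation

The optimal scheme looks ahead, and finding $y^*$ is a convex program over the whole response tree. Also, bounds in terms of $\Lambda$ can be loose when token scores are strongly aligned. We therefore add an explicit causal rule whose guarantee does not use $\Lambda$. Its cuts do not depend on the reward, and it needs values only at the cuts.

### 4.1 Macro-action Segmentation

Put $S_t=\sum_{u\le t}g_u$ and $w_t=\mathbb E[\|g_t\|^2\mid\mathcal F_{t-1}]$, with $w_{H+1}=0$. The trace of the Fisher information is $\mathcal I=\mathbb E\|S_H\|^2=\mathbb E\sum_tw_t$.

Given $K\ge2$, let $\eta^2=2\mathcal I/(K-1)$. After a cut at $b$, place the next cut at the first $t>b$ such that
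$$\|S_t-S_b\|^2+\sum_{u=b+2}^{t+1}w_u>\eta^2, \tag{15}$$
or at $H$ if there is no such $t$. The rule is causal because $w_{t+1}$ is $\mathcal F_t$-measurable.

### 4.2 Advantage Estimation

**Theorem 2.** *For every policy and reward, the cuts (15) with credits $\Phi_T=V_{t_T}-V_{t_{T-1}}$ are valid, use at most $K$ macro-actions in expectation, and satisfy*
$$\mathbb E\|\hat g-\hat g_{\rm tok}\|^2\le\frac{8\sigma^2\mathcal I}{K-1}.$$
*Conversely, on the coin instance with $H=8(K-1)$, every scheme with at most $K$ macro-actions in expectation has $\mathbb E\|\hat g-\hat g_{\rm tok}\|^2\ge\sigma^2\mathcal I/(32(K-1))$.*

*Proof.* Validity follows from Proposition 1(a).

Evaluate the left side of (15) at the end of each macro-action and add the values. By optional stopping, the first terms have total expectation $\mathcal I$. The sums of the $w_u$ have disjoint ranges, so their total expectation is at most $\mathcal I$. Every macro-action except possibly the last contributes more than $\eta^2$. Hence the expected number of macro-actions is at most $1+2\mathcal I/\eta^2=K$.

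Let $b(t)$ be the last cut before position $t$. Expanding the product on each macro-action gives
$$\hat g-\hat g_{\rm tok}=\sum_tA_t(S_{t-1}-S_{b(t)})+\sum_tg_t(V_{t-1}-V_{b(t)}).$$
Both sums have martingale differences as terms. Since $\|S_{t-1}-S_{b(t)}\|\le\eta$, the first has second moment at most $\eta^2\sigma^2$.

In the second sum, the terms with $t=b(t)+1$ vanish, and $V_{t-1}-V_{b(t)}=\mathbb E[\varphi_t\mid\mathcal F_{t-1}]$. By Jensen's inequality its second moment is at most
$$\mathbb E\sum_T\Phi_T^2\sum_{u=t_{T-1}+2}^{t_T}w_u\le\eta^2\,\mathbb E\sum_T\Phi_T^2=\eta^2\sigma^2 .$$
Here we used that, for a macro-action of length at least two, (15) failed at time $t_T-1$. The triangle inequality in $L^2$ gives the bound $4\eta^2\sigma^2$, as claimed.

For the converse, $\sigma^2=\mathcal I=H$ and $\|\hat g-\hat g_{\rm tok}\|^2=\sum_t(\varphi_t-a_t)^2$. On average, $H/4$ of the pairs $(a_{2i-1},a_{2i})$ have opposite signs. Each such pair contributes at least $2$ unless a cut separates it. The error is therefore at least $2(H/4-(K-1))=H^2/(32(K-1))$. ∎

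## 5 Example

We report no training experiments. The following exact calculation shows that the placement of a cut next to a marker token can reverse the gradient.

Let $H=2$. The first token is $a_1=\pm1$ with probability proportional to $e^{\theta a_1}$, evaluated at $\theta=0$. Independently, the second token is a marker with probability $2/3$. The reward is $1$ for the outcomes $(+1,\text{marker})$ and $(-1,\text{no marker})$, and $0$ otherwise. Then $\nabla_\theta J=1/6$.

Suppose a marker opens a new macro-action, so that the cut falls just *before* it. With advantage or $Q$-value credit,
$$\mathbb E\,\hat g=\frac23\cdot\frac16+\frac13\cdot\Big(-\frac12\Big)=-\frac1{18}.$$
This rule violates (4). A cut placed just *after* a marker is causal, and Proposition 1(a) then applies.

## 6 Related Work

### 6.1 Variance Reduction in Policy Gradient

Temporally extended actions go back to the options framework [13]. Greensmith, Bartlett and Baxter [7] derive optimal baselines, and Li et al. [8] study optimal token baselines for LLMs. Zhou et al. [9] show that the GRPO gradient is a U-statistic and is asymptotically optimal within a class of baseline methods. Huang and Jiang [14] prove a Cramér–Rao bound and attain it in tree MDPs with vector-valued control variates. Their estimators are not of the form (2), so our lower bound does not apply to them.

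### 6.2 Segment-Level Policy Optimization

The closest earlier result is the GPG Theorem [3]. Segment Policy Optimization [4] uses the segment advantage $V_{t_T}-V_{t_{T-1}}$ and cuts by counting low-probability tokens, which is a forerunner of rule (15). Gong et al. [5] bound the bias from critic error under uniform segments, and Gao et al. [6] segment by entropy. EPIG-Tree [10] derives variance-based laws for allocating branches and suffix rollouts. Zhao et al. [15] observe that retrospective boundaries carry future information and can shift the expected gradient. Proposition 1(b) gives the exact condition in the case of advantage credit.

### 6.3 Probabilistic Techniques

The idea that most starting points of a random path begin an iterated-logarithm excursion underlies Taylor's theorem on Brownian variation [16] and the square-variation law of Lewko and Lewko for independent sums [17]. Rates of the form $k\log\log(n/k)$ appear in isotonic step-function estimation [18]. Part (iv) of the proof of Lemma 1 uses the good-$\lambda$ method of Burkholder and Gundy [19].

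Theorem 1(a) is related to optimal unbiased sparsification [20, 21]. There the mean is preserved for each input vector, which is a stronger constraint than (3). Theorem 2 adapts the use of hitting times to discretize stochastic integrals [22].

### 6.4 Our Contribution

To our knowledge, no earlier work determines the least variance achievable over all segmentations and credits. Theorem 1 does so among valid schemes for each instance with linearly independent scores, and in the minimax sense with the leading constant. Its upper bound rests on Lemma 1, which assumes neither independence nor any bound on the increments or conditional variances.

## 7 Conclusion

With $K\ge3$ macro-actions, the best worst-case normalized variance in the GPG identity is asymptotic to $H/(2(K-2)\ln\ln(H/K))$. Least-squares cuts with surrogate-advantage credits attain it, while standard schemes remain at order $H/K$. The gain is unbounded but grows slowly, so the theorem also limits what any design of segmentation and scalar credit can achieve. We leave open whether causal cuts with nonstandard credits attain the same constant, and whether the optimal scheme can be approximated efficiently.
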